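\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}

\title{Two-Machine Open-Shop Scheduling with One Unavailability Interval:\\
An $O(n+1/\varepsilon)$-Time FPTAS for the Resumable Model\\
and an FPTAS for the Non-Resumable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization in a two-machine open shop with $n$ jobs, where one machine has a single fixed interval of unavailability. For the resumable model, Lu, Yuan, Liu, Han and Zhou recently obtained the first fully polynomial-time approximation scheme (FPTAS), with running time $O(n^7/\varepsilon^6)$, and asked whether the non-resumable model has one as well. We give a deterministic FPTAS for the resumable model that runs in $O(n+1/\varepsilon)$ time. For integer data the same algorithm finds an optimal schedule in $O(V)$ time, where $V$ is the total processing time. The previous bound was $O(nsV^5)$, where $s$ is the start of the interval. We also answer the question of Lu et al.\ by giving an $O(n/\varepsilon)$-time FPTAS for the non-resumable model. Finally, we show that with two intervals on the same machine the resumable problem has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
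\end{abstract}

\section{Introduction}

Planned maintenance can turn an easy scheduling problem into a hard one. A basic example, due to Breit et al.~\cite{breit01}, is the two-machine open shop in which one machine has a maintenance period (MP) whose endpoints are fixed in advance.

We are given jobs $N=\{1,\dots,n\}$ and machines $M_1$ and $M_2$. Job $j$ needs $a_j$ time units on $M_1$ and $b_j$ time units on $M_2$. It may visit the machines in either order, but it must complete one operation before it starts the other. A machine handles one operation at a time, and the goal is to minimize the makespan. Without an MP, an optimal schedule can be found in $O(n)$ time~\cite{gonzalez,dewerra}. Here $M_1$ is unavailable during an interval $[s,e]$.

We treat the two models of Lee~\cite{lee}. In the \emph{resumable} problem $O2\mid r\text{-}a(M_1)\mid C_{\max}$, an operation that is unfinished on $M_1$ at time $s$ continues at time $e$. In the \emph{non-resumable} problem $O2\mid nr\text{-}a(M_1)\mid C_{\max}$, such an operation would have to restart, so every operation on $M_1$ lies entirely before or entirely after the MP. No other interruption is allowed. Both problems are NP-hard~\cite{breit01,breit03}. A polynomial-time approximation scheme (PTAS) computes, for each fixed $\varepsilon>0$, a schedule within a factor $1+\varepsilon$ of the optimum in polynomial time. It is an FPTAS if the time is polynomial in $1/\varepsilon$ too.

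For the resumable problem, Breit et al.~\cite{breit01} obtained the ratio $4/3$, and Lorigeon et al.~\cite{lorigeon} found a pseudo-polynomial algorithm. Kubzin et al.~\cite{kubzin} gave PTASs that allow several MPs on one machine, or one MP on each machine. The best bounds known to us are those of Lu et al.~\cite{lu-open}: an FPTAS with running time $O(n^7/\varepsilon^6)$, and an exact algorithm with running time $O(nsV^5)$, where $V=\sum_j(a_j+b_j)$. For the non-resumable problem, there are a $4/3$-approximation~\cite{breit03} and a PTAS~\cite{yuan}. The existence of an FPTAS is posed as an open question in~\cite{lu-open}.

In the two-machine flow shop with one MP, the answer depends on the model. The resumable problem has an FPTAS~\cite{ng}. The non-resumable problem has one if the MP is on the first machine~\cite{lu-flow1}, but not if it is on the second, unless $\mathrm{P}=\mathrm{NP}$~\cite{lu-flow2}.

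Our main result is a deterministic FPTAS for the resumable open shop with one MP that runs in $O(n+1/\varepsilon)$ time, together with an $O(V)$-time exact algorithm for integer data (Theorem~\ref{thm:main}). The key is an insertion lemma. Fix a target makespan $T\ge e$ for which both machines have enough available time. Then any job with $a_j+b_j\le\max\{s,T-e\}$ can be added to a schedule of the other jobs without exceeding $T$. The remaining \emph{long} jobs can be handled by a subset-sum computation. Their number multiplied by the load of $M_1$ is at most $2V$, which is why $n$ and $1/\varepsilon$ add in the running time. The insertion lemma also leads to an $O(n/\varepsilon)$-time FPTAS for the non-resumable problem with one MP (Theorem~\ref{thm:nr}). Lastly, a second MP on the same machine rules out an FPTAS for the resumable problem unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

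Several ingredients come from earlier work. Splitting the jobs by route into two opposite flow shops is standard, and it also underlies~\cite{lorigeon,lu-open}. The proof of the insertion lemma rearranges three blocks of jobs, in the spirit of de Werra's algorithm for the problem without an MP~\cite{dewerra}. We trim subset sums by the method of Kellerer et al.~\cite{kellerer}, using the invariant formulated by Bringmann and Nakos~\cite{bringmann}. The search over $T$ is a dual approximation in the sense of Hochbaum and Shmoys~\cite{hochbaum}.

Section~\ref{sec:pre} proves the insertion lemma. Section~\ref{sec:dp} analyzes the long jobs and gives the dynamic program, and Section~\ref{sec:fptas} turns it into the FPTAS. Section~\ref{sec:nr} treats the non-resumable model, Section~\ref{sec:hard} contains the hardness result, and Section~\ref{sec:con} closes with open questions.

\section{Preliminaries}\label{sec:pre}

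Let $d=e-s$. The numbers $a_j$, $b_j$ and $d$ are positive integers, $s$ is a nonnegative integer, and $0<\varepsilon\le1$. For a set or sequence $Q$ of jobs, $a(Q)$ and $b(Q)$ are its total processing times on $M_1$ and $M_2$. Thus $V=a(N)+b(N)$. Running times count arithmetic operations, including rounding down, at unit cost. All numbers that occur have polynomial bit length. We write $\OPT$ for the optimal makespan in the model under discussion. It is an integer, since starting each operation as early as possible gives integer times.

One case is easy in both models. Shakhlevich and Strusevich~\cite{shakhlevich} show that, without an MP, any nondecreasing function of the two machine completion times can be minimized in $O(n)$ time; see also~\cite{akker}. If $a(N)\le s$, we use this to find a shortest schedule among those in which $M_1$ finishes by time $s$. If its makespan is at most $e$, it is optimal, because every other schedule uses $M_1$ after time $e$. In all remaining cases $\OPT>e$, and we assume this from now on. Then
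\begin{equation}\label{eq:lb}
\LB:=\max\Bigl\{e,\ a(N)+d,\ b(N),\ \max_{j\in N}(a_j+b_j)\Bigr\}
\quad\text{satisfies}\quad V/2\le\LB\le\OPT .
\end{equation}

Until Section~\ref{sec:nr}, all schedules are resumable. For a real target $T\ge e$, put $u=T-e$, so that $T=s+d+u$. For $c\in\{s,u\}$ define
\[
\phi_c(x)=\begin{cases}x,&x\le c,\\ x+d,&x>c.\end{cases}
\]
A sequence $Q=(q_1,\dots,q_k)$ of distinct jobs, possibly empty, is \emph{$c$-admissible} if
\begin{equation}\label{eq:adm}
\phi_c(a_{q_1}+\dots+a_{q_i})+b_{q_i}+\dots+b_{q_k}\le T\qquad(i=1,\dots,k).
\end{equation}
A pair $(X,Y)$ of disjoint sequences is a \emph{$T$-plan} for the job set $X\cup Y$ if $X$ is $s$-admissible, $Y$ is $u$-admissible, and
\begin{equation}\label{eq:load}
a(X)+a(Y)\le s+u,\qquad b(X)+b(Y)\le T.
\end{equation}
If $T\ge\LB$, then \eqref{eq:load} holds automatically for jobs from $N$.

Three facts follow directly from the definition. It is symmetric under exchanging $(X,s)$ with $(Y,u)$. A $T$-plan remains a plan if jobs are deleted or if $T$ is increased. Finally, as the data are integers, a $T$-plan for $N$ is also a $\lfloor T\rfloor$-plan.

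\begin{lemma}\label{lem:plan}
Let $T\ge e$. A job set has a schedule of makespan at most $T$ if and only if it has a $T$-plan. A plan can be converted into such a schedule in linear time.
\end{lemma}

\begin{proof}
The reflection $t\mapsto T-t$ reverses the route of every job and moves the MP to $[u,u+d]$.

Take a schedule of makespan at most $T$. Let $X=(q_1,\dots,q_k)$ list the jobs that visit $M_1$ first, in their order on $M_1$. None of $q_i,\dots,q_k$ can start on $M_2$ before time $\phi_s(a_{q_1}+\dots+a_{q_i})$, so $X$ is $s$-admissible. The same argument in the reflected schedule arranges the other jobs in a $u$-admissible sequence $Y$. The machine capacities give \eqref{eq:load}.

Conversely, take a plan $(X,Y)$. Process $X$ in the given order during the first $a(X)$ available time units of $M_1$, and in the same order during $[T-b(X),T]$ on $M_2$. By \eqref{eq:adm}, each job of $X$ leaves $M_1$ no later than it starts on $M_2$. Schedule $Y$ in the same way in reflected time. In real time, $Y$ then occupies $[0,b(Y)]$ on $M_2$ and the last $a(Y)$ available units of $[0,T]$ on $M_1$. By \eqref{eq:load}, the two parts do not overlap on either machine.
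\end{proof}

We store a plan as two linked lists together with their totals on both machines. Commas denote concatenation of sequences.

\begin{lemma}[Insertion]\label{lem:insert}
Let $(X,Y)$ be a $T$-plan, and let $j\notin X\cup Y$ be a job with $a_j+b_j\le u$ and
\begin{equation}\label{eq:room}
a(X)+a(Y)+a_j+d\le T,\qquad b(X)+b(Y)+b_j\le T.
\end{equation}
Then a $T$-plan $(X',Y')$ for $X\cup Y\cup\{j\}$ can be found in $O(1)$ time. If $X$ begins with a job $p$ such that $a_p\le s$, then $X'$ also begins with $p$.
\end{lemma}

\begin{proof}
Put $\alpha=\phi_s(a(X))$. Write $X=(X_0,X_1)$, where $X_0=(p)$ if $X$ begins with a job $p$ such that $a_p\le s$, and $X_0$ is empty otherwise. Consider three moves.
\begin{enumerate}
\item[(A)] If $\alpha+b(X)+b_j\le T$ and $\phi_s(a(X)+a_j)+b_j\le T$, take $X'=(X,j)$ and $Y'=Y$.
\item[(B)] If $\phi_u(a_j+a(Y))+b(Y)\le T$ and $a_j+b_j+b(Y)\le T$, take $X'=X$ and $Y'=(j,Y)$.
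\item[(C)] If $a(Y)\le b_j$ and $b(X)\le a_j$, take $X'=(X_0,j)$ and $Y'=(Y,X_1)$.
\end{enumerate}
Each move takes constant time and keeps $X_0$ in front. Each satisfies \eqref{eq:load}, by \eqref{eq:room}.

\medskip
\noindent\textit{Claim 1. A move whose conditions hold produces a $T$-plan.}

In (A) and (B), the first condition implies \eqref{eq:adm} at the old jobs of the extended sequence. The second condition is \eqref{eq:adm} at $j$; for (B) we use $\phi_u(a_j)=a_j$.

In (C) we have $a(Y)\le b_j\le u$, so $\phi_u$ is the identity on the prefix sums of $Y$. The left side of \eqref{eq:adm} is therefore at most
\[
\begin{array}{ll}
s+b(X)+b_j\le s+a_j+b_j\le T & \text{at a job of } X_0,\\[2pt]
s+a_j+d+b_j\le s+d+u=T & \text{at } j,\\[2pt]
a(Y)+b(Y)+b(X)\le b_j+b(Y)+b(X)\le T & \text{at a job of } Y,\\[2pt]
a(Y)+a(X)+d+b(X)\le a(Y)+a(X)+d+a_j\le T\quad & \text{at a job of } X_1.
\end{array}
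\]

\medskip
\noindent\textit{Claim 2. If neither (A) nor (B) applies, then (C) applies.}

Suppose first that $\alpha+b(X)+b_j\le T$. Then the second condition of (A) fails, so
\begin{equation}\label{eq:failA}
a(X)+d+a_j+b_j>T.
\end{equation}
Comparing \eqref{eq:failA} with \eqref{eq:room} gives $a(Y)<b_j$. Since $a_j+b_j\le u$, inequality \eqref{eq:failA} also gives $a(X)>s$, and hence $\alpha=a(X)+d$. Thus $\alpha+a_j+b_j>T\ge\alpha+b(X)+b_j$, so $b(X)<a_j$.

Suppose now that $\alpha+b(X)+b_j>T$. By \eqref{eq:room}, $b(Y)<\alpha$. Also by \eqref{eq:room}, at most one of the inequalities $a(X)>s$ and $a_j+a(Y)>u$ holds. Therefore
\begin{equation}\label{eq:onecross}
\alpha+\phi_u(a_j+a(Y))\le a(X)+a_j+a(Y)+d\le T.
\end{equation}
So the first condition of (B) holds, and the second must fail: $a_j+b_j+b(Y)>T$. Comparing this with \eqref{eq:room} gives $b(X)<a_j$. Using \eqref{eq:onecross} once more,
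\[
\alpha+a_j+b_j>\alpha+b(X)+b_j>T\ge\alpha+a_j+a(Y),
\]
so $a(Y)<b_j$.
\end{proof}

Define the set of \emph{long} jobs by
\[
K(T)=\bigl\{j\in N : a_j+b_j>\max\{s,T-e\}\bigr\}.
\]

\begin{proposition}\label{prop:kernel}
Let $T\ge\LB$. Every $T$-plan for $K(T)$ can be turned into a $T$-plan for $N$ in $O(n)$ time. Moreover,
\begin{equation}\label{eq:size}
|K(T)|\,(T-e)\le V\qquad\text{and}\qquad |K(T)|\,a(N)\le 2V .
\end{equation}
\end{proposition}

\begin{proof}
Insert the other jobs one at a time. Use Lemma~\ref{lem:insert} if $a_j+b_j\le u$. Otherwise $a_j+b_j\le s$, and we use the same lemma with $(X,s)$ and $(Y,u)$ exchanged. Condition \eqref{eq:room} always holds because $T\ge\LB$. The bounds \eqref{eq:size} follow from $|K(T)|\max\{s,u\}\le V$ and $a(N)\le s+u\le2\max\{s,u\}$.
\end{proof}

\section{A dynamic program for the long jobs}\label{sec:dp}

Fix $T\ge\LB$. We first show that, apart from linearly many partitions, a plan for the long jobs can be recognized from $a(X)$ and the last job of each sequence. A dynamic program then needs only one numerical coordinate.

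\subsection{Recognizing a plan}

\begin{observation}\label{obs:first}
Let the first job $f$ of a sequence $Q=(q_1,\dots,q_k)$ satisfy $a_f+b_f>c$ and $a_f+b(Q)\le T$. Then \eqref{eq:adm} holds at every position $i$ with $a_{q_1}+\dots+a_{q_i}\le c$.
\end{observation}

Indeed, at such a position the left side of \eqref{eq:adm} equals $a_f+b(Q)$ if $i=1$. If $i\ge2$, it is at most $c+b(Q)-b_f<a_f+b(Q)$.

\begin{lemma}\label{lem:ends}
Let $c\in\{s,u\}$, and let $Q$ be a sequence of at least two jobs of $K(T)$, with first job $f$ and last job $z$. Then $Q$ is $c$-admissible if and only if both of the following hold:
\begin{gather}
a_f+b(Q)\le T,\label{eq:first}\\
a(Q)\le c\quad\text{or}\quad a(Q)+d+b_z\le T.\label{eq:last}
\end{gather}
\end{lemma}

\begin{proof}
Every nonempty $c$-admissible sequence satisfies \eqref{eq:first} and \eqref{eq:last}, by \eqref{eq:adm} at its first and last positions.

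Conversely, assume both conditions. If $a(Q)\le c$, Observation~\ref{obs:first} covers all positions. Otherwise $a(Q)+d+b_z\le T$, which is \eqref{eq:adm} at the last position. Since $z$ is long,
\[
a(Q)-a_z\le s+u-(a_z+b_z)<\min\{s,u\}\le c .
\]
Hence Observation~\ref{obs:first} covers the other positions.
\end{proof}

Call a pair $(X,Y)$ \emph{proper} if each side contains at least two jobs.

\begin{proposition}\label{prop:proper}
A proper pair $(X,Y)$ of disjoint sequences of jobs from $K(T)$ is a $T$-plan if and only if $X$ satisfies \eqref{eq:last} with $c=s$ and $Y$ satisfies \eqref{eq:last} with $c=u$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ends}, it suffices to show that \eqref{eq:first} always holds. As $Y$ contains two long jobs,
\[
a(Y)+b(Y)>2\max\{s,u\}\ge s+u\ge a(X)+a(Y).
\]
So $a(X)<b(Y)$, and the first job $f$ of $X$ satisfies $a_f+b(X)<b(Y)+b(X)\le T$. The argument for $Y$ is symmetric.
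\end{proof}

\begin{proposition}\label{prop:improper}
Given $K=K(T)$, in $O(|K|+1)$ time we can find a $T$-plan for $K$ that is not proper, or determine that none exists.
\end{proposition}

\begin{proof}
At most $2(|K|+1)$ ordered partitions of $K$ have a side with at most one job. We test each in constant time, after computing $a(K)$, $b(K)$, the three jobs of $K$ with smallest $a_j$, and the three with smallest $b_j$. Ties are broken by index.

A side with at most one job is tested directly by \eqref{eq:adm}. A larger side $Q$ has an admissible order exactly when it contains distinct jobs $f$ and $z$ satisfying \eqref{eq:first} and \eqref{eq:last}. These conditions are preserved if we replace $f$ by the job of $Q\setminus\{z\}$ with smallest $a_j$, and then $z$ by the job of $Q\setminus\{f\}$ with smallest $b_j$. Since $Q$ omits at most one job of $K$, the resulting jobs belong to the two precomputed triples. So at most nine pairs need to be tried.
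\end{proof}

\subsection{Dynamic program}

We state the program in a form that also serves Section~\ref{sec:nr}. Consider jobs numbered $1,\dots,m$, where $m\ge1$, and put $R=a_1+\dots+a_m$. An \emph{assignment} of the first $k$ jobs places each of them on side~1 or side~2. Its \emph{value} is the sum of the $a_j$ on side~1.

Each assignment also has a \emph{label} from a set of constant size. If an assignment of the first $k-1$ jobs has label $\mu$ and job $k$ is placed on side $i$, the new label is $\tau_k(\mu,i)$. We require that $\tau_k$ can be evaluated in constant time.

Let $\Sigma_k(\lambda)$ be the set of values of the assignments of the first $k$ jobs that have label $\lambda$.

\medskip
\noindent\textit{Initial conditions.} $\Sigma_0(\lambda)=\{0\}$ for the label of the empty assignment, and $\Sigma_0(\lambda)=\emptyset$ for all other labels.

\medskip
\noindent\textit{Recurrence.}
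\begin{equation}\label{eq:rec}
\Sigma_k(\lambda)=\bigcup_{\mu:\,\tau_k(\mu,1)=\lambda}\bigl(\Sigma_{k-1}(\mu)+a_k\bigr)
\ \cup\bigcup_{\mu:\,\tau_k(\mu,2)=\lambda}\Sigma_{k-1}(\mu).
\end{equation}

\noindent\textit{Trimming.} Fix $\delta>0$. We apply \eqref{eq:rec} to the stored values only. After each step, for each label and each cell $[i\delta,(i+1)\delta)$ with $i\in\mathbb Z$, we keep only the smallest and the largest value in the cell. Every stored value has a pointer to its predecessor, so it represents an actual assignment. No processing time is rounded.

The next lemma is the trimming argument of~\cite{kellerer,bringmann} with labels added.

\begin{lemma}\label{lem:dp}
The trimmed program runs in $O(m+mR/\delta)$ time. For every $k\in\{0,\dots,m\}$ and every assignment of the first $k$ jobs with value $x$, it stores an assignment of these jobs with the same label and with value in $[x-\delta,x]$.
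\end{lemma}

\begin{proof}
Each step handles $O(1+R/\delta)$ cells and values, which gives the time bound.

Say that a set $\Lambda$ \emph{brackets} a set $\Sigma$ if for every $x\in\Sigma$ there are $x^-,x^+\in\Lambda$ with $x^-\le x\le x^+\le x^-+\delta$. It suffices to show, by induction on $k$, that the stored values with label $\lambda$ bracket $\Sigma_k(\lambda)$. This holds for $k=0$, and bracketing is preserved by shifts and unions. It remains to check trimming.

Let $x\in\Sigma_k(\lambda)$, and let $x^-\le x$ and $x^+\ge x$ be the nearest values with label $\lambda$ before trimming. If they lie in one cell, the smallest and largest values of that cell enclose $x$ and differ by less than $\delta$. Otherwise no value lies strictly between them, so $x^-$ is the largest value of its cell and $x^+$ is the smallest of its cell. Both are then kept.
\end{proof}

\section{FPTAS}\label{sec:fptas}

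We first give an approximate test for a target makespan. It receives $T\ge\LB$, a precision $\delta\in(0,V]$, and the set $K=K(T')$, where $T'=T+2\delta$.

\begin{mdframed}
\textbf{Procedure Test$(T,\delta)$}

\textbf{Step 1.} Apply Proposition~\ref{prop:improper} with target $T'$. If it finds a plan, return that plan. Otherwise put $m=|K|$, and reject if $m\le3$.

\textbf{Step 2.} Number the jobs of $K$ as $1,\dots,m$ in nonincreasing order of $\lfloor b_j/\delta\rfloor$. Run the trimmed program on them, with sides $X$ and $Y$ and with label $(\min\{|X|,2\},\min\{|Y|,2\})$.

\textbf{Step 3.} For each $k\in\{1,\dots,m-1\}$ and each stored assignment of the first $k-1$ jobs, form two candidates: place job $k$ on one side and jobs $k+1,\dots,m$ on the other. Order each side by increasing number.

\textbf{Step 4.} If some proper candidate is a $T'$-plan, return it. Otherwise reject.
\end{mdframed}

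\begin{lemma}\label{lem:test}
Test$(T,\delta)$ runs in $O(V/\delta)$ time. It either returns a $T'$-plan for $K(T')$ or rejects, and it rejects only if $\OPT>T$.
\end{lemma}

\begin{proof}
Since $T'-e\ge2\delta$, the bounds \eqref{eq:size} give $m\le V/(2\delta)$ and $m\,a(K)\le2V$. Hence Step~1, a counting sort in Step~2, and the dynamic program each take $O(V/\delta)$ time. There are $O(V/\delta)$ candidates. The totals $a(X)$ and $a(Y)$ of a candidate are obtained from the stored value and precomputed sums. The label and $m-k$ tell whether it is proper, and the last jobs of its sides are $k$ and $m$. So Proposition~\ref{prop:proper}, with target $T'$, tests it in constant time. Only the returned candidate is written out in full.

Now assume $\OPT\le T$. By Lemma~\ref{lem:plan}, $K$ has a $T$-plan $(X^*,Y^*)$, which is also a $T'$-plan. If it is not proper, Step~1 succeeds. So let it be proper, and let $k$ be the largest job number on the side that does not contain $m$. Then jobs $k+1,\dots,m$ all lie on the other side.

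Replace the assignment of the first $k-1$ jobs by the stored assignment given by Lemma~\ref{lem:dp}. This yields one of the candidates $(X,Y)$ of Step~3. It is proper because the labels agree, and
\[
a(X)\le a(X^*),\qquad a(Y)\le a(Y^*)+\delta .
\]
Let $x,y,x^*,y^*$ be the last jobs of $X,Y,X^*,Y^*$, respectively. Then $x$ is the highest-numbered job of $X^*$, and $y$ is the highest-numbered job of $Y^*$. The numbering therefore gives $b_x<b_{x^*}+\delta$ and $b_y<b_{y^*}+\delta$.

Both $X^*$ and $Y^*$ satisfy \eqref{eq:last} for the target $T$. Each alternative carries over to the target $T'$:
\begin{align*}
a(X^*)\le s&\ \Longrightarrow\ a(X)\le s,\\
a(X^*)+d+b_{x^*}\le T&\ \Longrightarrow\ a(X)+d+b_x\le T',\\
a(Y^*)\le T-e&\ \Longrightarrow\ a(Y)\le T'-e,\\
a(Y^*)+d+b_{y^*}\le T&\ \Longrightarrow\ a(Y)+d+b_y\le T'.
\end{align*}
By Proposition~\ref{prop:proper}, $(X,Y)$ is a $T'$-plan, so the test does not reject.
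\end{proof}

The main algorithm receives an additive tolerance $\eta\in(0,V]$. It runs each test with a precision proportional to the current gap, so the costs of the tests form a geometric series.

\begin{mdframed}
\textbf{Algorithm LFP}

\textbf{Step 0.} List all jobs in nonincreasing order of $\lfloor4(a_j+b_j)/\eta\rfloor$. Set $L=\LB$ and $U=\LB+V$, and record the empty plan.

\textbf{Step 1.} While $U-L>\eta$, set $\delta=(U-L)/4$ and $T=L+\delta$, and run Test$(T,\delta)$. If it returns a plan, record that plan and set $U=T+2\delta$. Otherwise set $L=T$.

\textbf{Step 2.} Turn the last recorded plan into a $U$-plan for $N$ by Proposition~\ref{prop:kernel}.

\textbf{Step 3.} Regard it as a $\lfloor U\rfloor$-plan, and return the schedule given by Lemma~\ref{lem:plan}.
\end{mdframed}

\begin{theorem}\label{thm:main}
Algorithm LFP computes a resumable schedule of makespan at most $\OPT+\eta$ in $O(n+V/\eta)$ time. Consequently, $O2\mid r\text{-}a(M_1)\mid C_{\max}$ has a deterministic FPTAS with running time $O(n+1/\varepsilon)$, and for integer data it can be solved exactly in $O(V)$ time.
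\end{theorem}

\begin{proof}
The algorithm maintains two invariants: $L\le\OPT$, and the recorded plan is a $U$-plan for $K(U)$. They hold initially, since $U-e\ge V$ makes $K(U)$ empty. Lemma~\ref{lem:test} preserves them. The returned makespan is therefore at most $\lfloor U\rfloor\le L+\eta\le\OPT+\eta$.

Step~0 takes $O(n+V/\eta)$ time by counting sort, and Steps~2 and~3 take $O(n)$ time.

In every round of Step~1 we have $\delta>\eta/4$. To obtain $K(T+2\delta)$, scan the list from Step~0 and stop at the first job $i$ with $a_i+b_i\le\delta$, if there is one. Every later job $j$ has $a_j+b_j<\delta+\eta/4<2\delta$. Since $T+2\delta-e\ge2\delta$, neither $i$ nor any later job is long. The scan visits at most $V/\delta+1$ jobs, so the whole round takes $O(V/\delta)$ time.

Either outcome of a round multiplies $U-L$, and hence $\delta$, by $3/4$. Summing from the last round backward, Step~1 takes time
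\[
O\Bigl(\frac{4V}{\eta}\sum_{i\ge0}(3/4)^i\Bigr)=O(V/\eta).
\]

For the FPTAS take $\eta=\varepsilon V/2$, which is at most $\varepsilon\,\OPT$ by \eqref{eq:lb}. For the exact algorithm take $\eta=1/2$. Then $\lfloor U\rfloor\le\OPT$, and the time is $O(n+V)=O(V)$.
\end{proof}

\section{The non-resumable problem}\label{sec:nr}

In this section $\OPT$ is the non-resumable optimum. A schedule \emph{realizes} a partition $(P,S)$ of $N$ if $M_1$ processes $P$ before the MP and $S$ after it. Define
\[
G_c=\{j\in N: a_j+b_j>c\},\qquad g(Q)=\min_{j\in Q}a_j+b(Q),\qquad g(\emptyset)=0 .
\]
The next proposition determines exactly which partitions can be realized. For $u=0$ it concerns the open shop with a separate deadline on each machine, for which necessary and sufficient conditions are known~\cite{shakhlevich,akker}.

\begin{proposition}\label{prop:nr}
Let $T\ge\LB$. A partition $(P,S)$ of $N$ is realized by a non-resumable schedule of makespan at most $T$ if and only if
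\begin{gather}
a(P)\le s,\qquad a(S)\le u,\label{eq:nr1}\\
g(P\cap G_s)\le T,\qquad g(S\cap G_u)\le T.\label{eq:nr2}
\end{gather}
If these conditions hold, such a schedule can be built in $O(n)$ time.
\end{proposition}

\begin{proof}
Condition \eqref{eq:nr1} is clearly necessary. A job of $P\cap G_s$ cannot complete both operations by time $s$, so it visits $M_1$ first. Hence no job of this set starts on $M_2$ before time $\min_{j\in P\cap G_s}a_j$. This gives the first inequality in \eqref{eq:nr2}, and reflection gives the second.

Conversely, assume \eqref{eq:nr1} and \eqref{eq:nr2}. We have $(s+b(P))+(u+b(S))\le2T$. After reflecting time if necessary, we may assume that $s+b(P)\le T$.

Replace $P$ by one artificial job $p$ with $a_p=s$ and $b_p=b(P)$. Lemma~\ref{lem:insert} and the construction in Lemma~\ref{lem:plan} use only that $s$, $u$ and the processing times are nonnegative reals, so they still apply. The sequence $X=(p)$ is $s$-admissible. Let $Y$ list $S\cap G_u$, beginning with a job of smallest $a_j$. It is $u$-admissible by Observation~\ref{obs:first}, \eqref{eq:nr1} and \eqref{eq:nr2}. Moreover, $a_p+a(S)+d\le T$ and $b_p+b(S)\le T$. Thus $(X,Y)$ is a $T$-plan, and Lemma~\ref{lem:insert} inserts all jobs of $S\setminus G_u$ while keeping $p$ first in $X$.

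In the schedule of Lemma~\ref{lem:plan}, job $p$ fills $[0,s]$ on $M_1$ and starts on $M_2$ no earlier than $s$. All other operations on $M_1$ therefore lie in $[e,T]$, and none is interrupted. Finally, process the jobs of $P$ in any order inside the two intervals reserved for $p$.
\end{proof}

Condition \eqref{eq:nr2} involves sums of the $b_j$, but three bits per side suffice to check it. For $c\in\{s,u\}$ define
\[
H_c=\{j\in G_c: a_j\le c/2\},\qquad B_c=\{q\in G_c\setminus H_c: g(H_c\cup\{q\})>T\}.
\]
These sets and $g(H_c)$ can be computed in $O(n)$ time.

\begin{lemma}\label{lem:bits}
Let $T\ge\LB$, and let $Q\subseteq N$ satisfy $a(Q)\le c$. Then $g(Q\cap G_c)>T$ if and only if $H_c\subseteq Q$ and one of the following holds:
\begin{enumerate}
\item $Q$ contains a job of $B_c$;
\item $Q$ contains no job of $G_c\setminus H_c$, and $g(H_c)>T$.
\end{enumerate}
\end{lemma}

\begin{proof}
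Suppose there is a job $h\in H_c\setminus Q$. We show that $g(Q\cap G_c)\le T$. If $|Q\cap G_c|\le1$, this follows from $T\ge\max_j(a_j+b_j)$. Otherwise $a(Q)\le c$ implies that the smallest $a_j$ in $Q\cap G_c$ is at most $c/2$. Since $b_h>c-a_h\ge c/2$, we get $g(Q\cap G_c)<b_h+b(Q)\le b(N)\le T$.

Now suppose $H_c\subseteq Q$. Every job of $G_c\setminus H_c$ has $a_j>c/2$, so $Q$ contains at most one such job. Hence $Q\cap G_c$ is either $H_c$, or $H_c\cup\{q\}$ for a single $q\in G_c\setminus H_c$. The claim follows from the definition of $B_c$.
\end{proof}

\begin{theorem}\label{thm:nr}
The problem $O2\mid nr\text{-}a(M_1)\mid C_{\max}$ has a deterministic FPTAS with running time $O(n/\varepsilon)$.
\end{theorem}

\begin{proof}
We describe a replacement for Test$(T,\delta)$. Put $T'=T+2\delta$ and $u'=T'-e$, and define the sets of Lemma~\ref{lem:bits} for the target $T'$. Run the trimmed program on all $n$ jobs, with sides $P$ and $S$. For each $(c,Q)\in\{(s,P),(u',S)\}$, the label records three bits:
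\begin{itemize}
\item whether a job of $H_c$ has been placed outside $Q$;
\item whether a job of $G_c\setminus H_c$ has been placed in $Q$;
\item whether a job of $B_c$ has been placed in $Q$.
\end{itemize}
The value of a complete assignment decides \eqref{eq:nr1} for $T'$. When \eqref{eq:nr1} holds, its label decides \eqref{eq:nr2} for $T'$, by Lemma~\ref{lem:bits}. The test returns a stored partition that satisfies both conditions, and rejects if there is none. It takes $O(nV/\delta)$ time.

Assume $\OPT\le T$, and let an optimal schedule realize $(P^*,S^*)$. By Proposition~\ref{prop:nr}, this partition satisfies \eqref{eq:nr1} and \eqref{eq:nr2} for both $T$ and $T'$. Lemma~\ref{lem:dp} gives a stored partition $(P,S)$ with the same label and with
\[
a(P)\le a(P^*)\le s,\qquad a(S)\le a(S^*)+\delta\le u'.
\]
So $(P,S)$ satisfies \eqref{eq:nr1} for $T'$. Since the labels agree, it also satisfies \eqref{eq:nr2} for $T'$. Hence the test does not reject.

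Now run Step~1 of Algorithm LFP with this test and with $\eta=\varepsilon V/2$. Start from $L=\LB$, $U=\LB+V$ and the partition $(\emptyset,N)$, which satisfies \eqref{eq:nr1} and \eqref{eq:nr2} for $U$ because $U-e\ge V$. At the end, the recorded partition satisfies both conditions for some $U\le\OPT+\eta\le(1+\varepsilon)\OPT$, and Proposition~\ref{prop:nr} builds the schedule. The geometric sum from the proof of Theorem~\ref{thm:main} bounds the total time by $O(nV/\eta)=O(n/\varepsilon)$.
\end{proof}

\section{Hardness}\label{sec:hard}

The Subset Sum problem asks whether some of the given positive integers $w_1,\dots,w_k$ add up to a target $t$. We encode it so that a second MP creates an inverse-polynomial gap. This is the usual way to exclude an FPTAS; see~\cite{lu-flow2} for a flow-shop example. In particular, the PTAS of Kubzin et al.~\cite{kubzin} for several MPs on one machine cannot be made fully polynomial unless $\mathrm{P}=\mathrm{NP}$.

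\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, the resumable two-machine open shop with two fixed MPs on $M_1$ has no FPTAS.
\item[(b)] Let $\gamma>0$ be a constant. Suppose the problem with one MP, in either model, has an approximation scheme whose running time is $(1/\varepsilon)^{\gamma}$ times a polynomial in the input length. Then Subset Sum can be solved in time $t^{\gamma}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $W=\sum_iw_i$. We may assume $w_i\le t<W$ for all $i$. Create $k$ jobs with $a_i=w_i$ and $b_i=2W$, and set
\[
D=2kW,\qquad s=t,\qquad e=D-(W-t).
\]
Then $b(N)=D$, and $M_1$ has exactly $W=a(N)$ available time units in $[0,D]$.

Suppose a set $P$ has $a(P)=t$, and let $S=N\setminus P$. Both sets are nonempty. On $M_1$, process $P$ in $[0,s]$ and $S$ in $[e,D]$. On $M_2$, process $S$ and then $P$ without idle time. This is feasible because $b(S)\ge2W>s$ and $b(P)\ge2W>D-e$. The schedule has makespan $D$ and interrupts no operation.

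Suppose no such set exists, and consider a schedule in which $M_1$ finishes by $D$. Then $M_1$ is busy throughout $[0,s]$, so the MP interrupts some job. In the non-resumable model this is impossible. In the resumable model, this job cannot visit $M_2$ first, because $2W>s$. It therefore completes after time $e+2W>D+W$.

For (a), add the second MP $[D,D+W]$. In a no-instance every schedule now has makespan greater than $D+W=(1+\frac1{2k})D$, whether or not $M_1$ finishes by $D$. An FPTAS with $\varepsilon=1/(2k)$ would thus decide Subset Sum in polynomial time.

For (b), keep only the first MP. A no-instance has $\OPT>D$, and hence $\OPT\ge D+1$. So $\varepsilon=1/(2D)$ decides the instance, and $D\le2k^2t$.
\end{proof}

\section{Conclusion}\label{sec:con}

In the resumable two-machine open shop with one fixed MP, only the long jobs can force the makespan above the lower bound \eqref{eq:lb}. This gives an FPTAS with running time $O(n+1/\varepsilon)$ and, for integer data, an exact algorithm with running time $O(V)$. The same insertion argument gives an $O(n/\varepsilon)$-time FPTAS for the non-resumable model.

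We have not proved that these bounds are optimal. Theorem~\ref{thm:hard}(b) shows only that a smaller exponent of $1/\varepsilon$ would give the same exponent of $t$ for Subset Sum. We leave open whether the non-resumable problem can also be approximated in $O(n+1/\varepsilon)$ time, and whether the resumable problem with one MP on each machine has an FPTAS.

\end{document}
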